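# Graduality and Acceptability: Exact Conditions for Compatibility in Finite Argumentation Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An argument is well-defended when a gradual valuation ranks none of its attackers above it. Cayrol and Lagasquie-Schiex proposed a condition under which, for a local valuation of a finite acyclic graph, these are the arguments accepted in Dung's sense. We give necessary and sufficient conditions, and we allow finite graphs with cycles. First, we characterise the local valuation schemes for which, on every such graph and under the preferred semantics, each sceptically accepted argument is well-defended. They are exactly the schemes for which each argument ranked strictly above its attackers is credulously accepted. Then, we give the exact criterion for the acyclic equivalence. The earlier condition turns out to be neither necessary nor, because of ties, sufficient. When the values form a complete chain, we characterise the schemes which identify well-defended and credulously accepted arguments on bipartite graphs, and we find the largest subgraph-closed class to which this identification extends. Finally, among continuous schemes on $[0,1]$, we characterise those whose valuations recover the preferred extensions of every finite graph.

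## 1. Introduction

An attack graph can be read in two ways. Following Dung (1995), one can look for sets of arguments which defend themselves. One can also give each argument a value, and keep the *well-defended* arguments, those which have no attacker of greater value. Cayrol and Lagasquie-Schiex (2005) asked when the two readings agree.

Their main answer concerns *local* valuations, in which an argument whose attackers have values $x_1,\dots,x_n$ receives the value $g(h(x_1,\dots,x_n))$. Their Theorem 2 states that, in a finite system without cycles, the accepted arguments are the well-defended ones, provided that

$$\big(\forall i,\ g(x_i)\ge x_i\big)\ \Rightarrow\ g(h(x_1,\dots,x_n))\ge h(x_1,\dots,x_n). \tag{$*$}$$

Later work has connected the two readings along three lines.

- *Particular valuations.* The max-based semantics (Amgoud, Ben-Naim, Doder, & Vesic, 2017) takes $h=\max$ and $g(x)=1/(1+x)$. Amgoud and Beuselinck (2021) show that it refines the grounded semantics on unweighted graphs.
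- *Equations for extensions.* Gabbay (2012) and Gabbay and Rodrigues (2015) study equations whose solutions generalise the labellings of Caminada (2006). For their "argumentation-friendly" functions, the arguments of value 1 form a complete extension, and every preferred extension arises in this way. On acyclic graphs, these equations produce only the values 0 and 1.
- *Combined semantics.* Rankings can be built from extensions, and extensions can be selected or built with rankings (Bonzon, Delobelle, Konieczny, & Maudet, 2018; Blümel & Thimm, 2022; Bauer, n.d.).

These works treat particular constructions or give sufficient conditions. To our knowledge, the compatible pairs $(g,h)$ have not been characterised, even for acyclic graphs. We obtain the following results, all for finite systems.

- We find the exact condition under which sceptical acceptance implies being well-defended in *all* systems. The same condition is equivalent to the admissibility of the set of arguments which are strictly better than their attackers. No continuity or uniqueness is assumed (Theorem 1).
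- We find the exact condition for the equivalence in acyclic systems (Theorem 2). It covers valuations in which every additional attacker counts. It also repairs the earlier theorem, one direction of which fails in the presence of ties.
- When the values form a complete chain, we characterise the pairs for which the equivalence, with credulous acceptance, extends to bipartite systems. It then extends to a class which also contains all acyclic systems, and to no larger class closed under subgraphs (Theorems 3 and 4).
- Among the continuous pairs on $[0,1]$, we characterise those whose valuations, taken together, give the preferred extensions of every system (Theorem 5).

Section 2 fixes the framework. Section 3 presents Theorem 1, and Section 4 the cases of exact agreement. Section 5 gives two complements on valuations which need not be local, and Section 6 concludes. The proofs are gathered in Appendix A.

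## 2. Dung's framework and local valuations

### 2.1 Collective acceptability

A *system* $\langle\mathcal A,\mathcal R\rangle$ is a **finite** set of arguments with a binary attack relation. "Attacker" always means direct attacker, and a *leaf* is an argument without attackers. Paths follow the attacks, may repeat arguments and may have length 0. A system is *bipartite* if its arguments can be given two colours so that each attack joins different colours. A *subsystem* is obtained by deleting arguments and attacks.

For $E\subseteq\mathcal A$, let $E^+$ be the set of arguments attacked by a member of $E$. Let $F(E)$ be the set of arguments whose attackers all belong to $E^+$.

**Definition 1 (Extensions, following Dung, 1995)** *A set $E$ is admissible if $E\cap E^+=\varnothing$ and $E\subseteq F(E)$. A preferred extension is a maximal admissible set. A stable extension is a set $E$ with $E^+=\mathcal A\setminus E$. The grounded extension $G$ is the least fixpoint of $F$. An argument outside $G\cup G^+$ is undecided.*

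We use the following results (Dung, 1995; for the last one, see also Dunne & Bench-Capon, 2002).

- Each admissible set is contained in a preferred extension.
- $G$ is admissible, is contained in every preferred extension, and equals $F^k(\varnothing)$ for large $k$.
- Without cycles, $G$ is the only preferred extension and is stable. Its members are then simply called *accepted*.
- Without odd cycles, the preferred and the stable extensions coincide.

**Definition 2 (Levels of acceptability, following Cayrol & Lagasquie-Schiex, 2005)** *The set $\mathrm{Uni}$ of uni-accepted (sceptically accepted) arguments is the intersection of the preferred extensions. The set $\mathrm{Exi}$ of exi-accepted (credulously accepted) arguments is their union. The set $\mathrm{Cle}$ of cleanly-accepted arguments consists of the members of $\mathrm{Exi}$ with no attacker in $\mathrm{Exi}$.*

Thus $G\subseteq\mathrm{Uni}\subseteq\mathrm{Cle}\subseteq\mathrm{Exi}\subseteq\mathcal A\setminus G^+$.

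### 2.2 Local valuations

Let $W$ be a totally ordered set with least element $0$. Let $V\subseteq W$ contain $0$ and have a greatest element $1$. The next definition is the generic valuation of Cayrol and Lagasquie-Schiex (2005).

**Definition 3 (Scheme and valuation)** *A scheme is a pair of functions $h:V^*\to W$ and $g:W\to V$ such that:*

- *$h()=0$ and $h(x)=x$; $h$ is symmetric, is non-decreasing in each variable, and does not decrease when a variable is added;*
- *$g$ is non-increasing, $g(0)=1$ and $g(1)<1$.*

*A valuation of a system is a function $v:\mathcal A\to V$ such that, for each $A$ with attackers $B_1,\dots,B_n$ ($n\ge0$),*

$$v(A)=g(h(v(B_1),\dots,v(B_n))).\tag{1}$$

An acyclic system has exactly one valuation. Other systems may have none or several. The scheme is *continuous* if $V=[0,1]$ and $g\circ h$ is continuous on each $[0,1]^n$. In that case Brouwer's theorem gives every system a valuation.

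**Notation:** for $n\ge1$, we write $s_n(x)=g(h(x,\dots,x))$, with $n$ occurrences of $x$. This function is non-increasing, and $s_n\le s_1=g$ on $V$. The monotonicity of $g$ and $h$ gives

$$v(A)\le g(v(B))\quad\text{if $B$ attacks $A$},\tag{2}$$

$$v(A)\ge s_n(x)\quad\text{if $A$ has at most $n$ attackers, all of value at most $x$}.\tag{3}$$

**Definition 4 (Well-defended arguments)** *An argument $A$ is well-defended if $v(A)\ge v(B)$ for each attacker $B$ of $A$. It is strictly well-defended if all these inequalities are strict. The corresponding sets are $\mathrm{WD}(v)$ and $\mathrm{SWD}(v)$.*

The first notion is that of Cayrol and Lagasquie-Schiex (2005). The idea of selecting the arguments which are preferred to their attackers goes back to Amgoud and Cayrol (1998).

## 3. Compatibility in arbitrary finite systems

### 3.1 Low and high values

**Definition 5 (Low, neutral and high values)** *A value $x\in V$ is low if $g(x)>x$, neutral if $g(x)=x$, and high if $g(x)<x$. Given a valuation, the same words apply to arguments. A value is attained if it is taken by some valuation of some system.*

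In particular, $0$ is low and $1$ is high.

**Property 1**

*(i) If $x$ is not high and $y$ is not low, then $x\le y$. So the low values form an initial segment of $V$, the high values form a final segment, and there is at most one neutral value.*

*(ii) If $g(x)$ is low, then $x$ is high. If $g(x)$ is high, then $x$ is low.*

*(iii) A high argument is strictly well-defended. The attackers of a strictly well-defended argument are low. An argument with a high attacker is not well-defended.*

The neutral value, when it exists, is denoted by $e$. Our first condition says that attackers which are not high cannot make an argument low by their number alone:

$$\text{for each attained $x$ which is not high and each $n\ge1$, the value $s_n(x)$ is not low.}\tag{S}$$

**Property 2** *Condition $(*)$ implies* (S). *If $g$ has a fixpoint $e$, then* (S) *holds if and only if $s_n(e)=e$ for all $n\ge1$.*

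For a continuous scheme, (S) is therefore a test at a single value.

### 3.2 The characterisation

**Theorem 1** *For any scheme, the following statements are equivalent.*

1. *Condition* (S) *holds.*
2. *For every valuation $v$ of every system, $\mathrm{SWD}(v)$ is admissible and attacks each argument outside $\mathrm{WD}(v)$.*
3. *For every valuation $v$ of every system, $\mathrm{SWD}(v)\subseteq\mathrm{Exi}$ and $\mathrm{Cle}\subseteq\mathrm{WD}(v)$.*
4. *For every valuation $v$ of every system without odd cycles, $\mathrm{SWD}(v)\subseteq\mathrm{Exi}$.*
5. *For every valuation $v$ of every system without odd cycles, $\mathrm{Uni}\subseteq\mathrm{WD}(v)$.*

Statement 4 goes from values to acceptability, and statement 5 goes the other way. Either one, assumed only on systems where the preferred and stable semantics agree, forces both inclusions on all systems.

In particular, under $(*)$, cleanly-accepted arguments are well-defended whatever the cycles. This covers the rooted labellings of Jakobovits and Vermeir (1999). Their non-rooted labellings do not solve (1) and are not covered.

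On the negative side, a scheme with $s_2(e)<e$ violates both inclusions. This is the case for the categoriser of Besnard and Hunter (2001). It is also the case for Gabbay's (2012) equation $v(A)=\prod_{B\mathcal RA}(1-v(B))$, although that equation is exact on acyclic systems.

**Consequence 1** *The set $\mathrm{WD}(v)$ is a stable extension for every valuation of every system if and only if* (S) *holds and $g$ has no fixpoint.*

## 4. Cases of exact agreement

### 4.1 Systems without cycles

In an acyclic system, (S) gives $\mathrm{SWD}(v)\subseteq G\subseteq\mathrm{WD}(v)$. Both inclusions can be strict, even under $(*)$.

**Example 1 (Condition $(*)$ is not sufficient)** Let $V=W=[0,1]$ and $g(x)=1/(1+x)$, so that $e=(\sqrt5-1)/2$. Let

$$h(x_1,\dots,x_n)=\max\big(x_1,\dots,x_n,\ \min(e,\,x_1+\dots+x_n)\big).$$

If all $x_i\le e$, then $h(x_1,\dots,x_n)\le e$. So $(*)$ holds. Suppose that a leaf $C$ attacks $B_1$ and $B_2$, that both attack $A$, and that $A$ attacks $D$. Then $v(B_1)=v(B_2)=1/2$ and $v(A)=v(D)=e$. The argument $D$ is well-defended, but the only preferred extension is $\{C,A\}$.

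Theorem 2 of Cayrol and Lagasquie-Schiex (2005) thus needs a correction: the last step of its proof treats a tie as a failure to be well-defended. The example also shows, contrary to a remark following that theorem, that $(*)$ can hold with $g$ strictly decreasing and $h\ne\max$.

The exact condition concerns one sequence of values for each $n\ge1$:

$$\text{all terms of the sequence } q_0=g(1),\quad q_{k+1}=g(s_n(q_k))\ \text{ are low.}\tag{O$_n$}$$

Call a system *$n$-bounded* if each argument has at most $n$ attackers.

**Theorem 2** *For any scheme and any $n\ge1$, the following statements are equivalent.*

1. *Condition $(\mathrm O_n)$ holds.*
2. *Every valuation of every $n$-bounded system, with or without cycles, is high on $G$ and low on $G^+$.*
3. *In every acyclic $n$-bounded system, $\mathrm{SWD}(v)=\mathrm{WD}(v)=G$.*
4. *In every acyclic $n$-bounded system, each well-defended argument is accepted.*

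*Hence accepted and well-defended arguments coincide in all acyclic systems if and only if $(\mathrm O_n)$ holds for all $n$.*

**Example 2 (Condition $(*)$ is not necessary)** Let $V=[0,1]$, $W=[0,2]$ and $g(x)=1/(1+64x^2)$. For $h$, take the following ordered weighted sum, in the style of Yager (1988):

$$o(x_1,\dots,x_n)=\sum_{i=1}^n2^{1-i}x_{(i)},\qquad\text{where }x_{(1)}\ge\dots\ge x_{(n)}.$$

The value $1/16$ is low, since $g(1/16)=4/5$. If $x\le1/16$, then $s_n(x)\ge g(1/8)=1/2$, so $g(s_n(x))\le1/17$. As $q_0=1/65$, every $(\mathrm O_n)$ holds.

This scheme agrees exactly with Dung's semantics on acyclic systems, although each additional attacker strictly lowers the value of its target. It violates (S), and hence $(*)$, because $s_2(e)=g(3e/2)<e$.

### 4.2 Systems with cycles

Dung (1995) calls an argument controversial when it both attacks and defends some argument, possibly indirectly. We exclude this only for the arguments which lie on cycles.

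**Definition 6 (The class $\mathcal K$)** *A system belongs to $\mathcal K$ if no argument lying on a cycle has both a path of even length and a path of odd length to one and the same argument.*

The class $\mathcal K$ is closed under subsystems, and it contains all acyclic systems and all bipartite systems. Its members have no odd cycle, so the results about $\mathcal K$ hold equally for the stable semantics.

We say that $V$ is *complete* if each of its subsets has a supremum and an infimum in $V$. Finite chains and $[0,1]$ are complete.

**Theorem 3** *For any scheme with $V$ complete, the following statements are equivalent.*

1. *The function $g$ has a fixpoint $e$, and for every $n\ge1$:*
   - *$s_n(e)=e$;*
   - *$(\mathrm O_n)$ holds;*
   - *$s_n(g(x))>x$ for all $x\in V$ with $x<e$.*
2. *Every valuation of every system is high on $G$, low on $G^+$ and neutral elsewhere.*
3. *For every valuation $v$ of every system in $\mathcal K$, $\mathrm{WD}(v)=\mathrm{Exi}$ and $\mathrm{SWD}(v)=\mathrm{Uni}=\mathrm{Cle}$.*
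4. *For every valuation $v$ of every bipartite system, $\mathrm{WD}(v)=\mathrm{Exi}$.*

*When they hold, $\mathrm{SWD}(v)=G$ and $\mathrm{WD}(v)=\mathcal A\setminus G^+$ in every system.*

No choice of such a scheme allows a larger class closed under subsystems.

**Theorem 4** *Consider a scheme with $V$ complete, and a class of systems which is closed under subsystems and contains the bipartite systems. If $\mathrm{WD}(v)=\mathrm{Exi}$ for every valuation of every system in the class, then the class is contained in $\mathcal K$.*

The max-based semantics satisfies statement 1 of Theorem 3, which recovers its known link with the grounded extension. Some schemes which are sensitive to the number of attackers satisfy it too.

**Example 3** Let $V=[0,1]$, $W=[0,2]$ and $g(x)=1/(1+x)$. With $m=\max_i x_i$, put

$$h(x_1,\dots,x_n)=\min\big(o(x_1,\dots,x_n),\ m+|m-e|/2\big).\tag{4}$$

This is a continuous scheme, and $h>m$ whenever $m\ne e$ and at least two of the $x_i$ are positive. Clearly $s_n(e)=e$.

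Let $x<e$. Then $h(x,\dots,x)\le(x+e)/2<e$, so $g(s_n(x))<e$. As $q_0=1/2<e$, condition $(\mathrm O_n)$ holds. Moreover, $|g(y)-e|\le e\,|y-e|$ for all $y\ge0$, so

$$e-s_n(g(x))\le\tfrac32e^2(e-x)<e-x.$$

Therefore Theorem 3 applies.

### 4.3 Recovering the preferred extensions

Outside $\mathcal K$, exact agreement is still possible if all the valuations of a system are used together.

**Theorem 5** *For a continuous scheme, with neutral value $e$, the following statements are equivalent.*

1. *For every $n\ge1$, $s_n(e)=e$ and there is some $x\in[0,e)$ with $g(s_n(x))\le x$.*
2. *In every system, the preferred extensions are the maximal sets among the sets $\mathrm{SWD}(v)$, where $v$ ranges over the valuations.*
3. *In every system, an argument is exi-accepted if and only if it is strictly well-defended for some valuation.*

*When they hold, an argument is cleanly-accepted if and only if it is strictly well-defended for some valuation and well-defended for all valuations.*

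Gabbay's (2012) scheme $g(x)=1-x$, $h=\max$ satisfies statement 1 with $x=0$. Our use of Brouwer's theorem in the proof follows Gabbay and Rodrigues (2015, Theorem 1.2), with intervals in place of the values 0 and 1.

**Example 2 (continuation)** Keep $g(x)=1/(1+64x^2)$, and define $h$ by (4), where $e$ is now the fixpoint of this function $g$. Then $s_n(e)=e$. Since $h\le o$, the value $x=1/16$ satisfies statement 1 for all $n$. This scheme recovers the preferred extensions, although no attacked argument ever has the value 0 or 1.

## 5. Beyond local valuations

### 5.1 Valuations defined by a limit

Let $U_k(A)$ be the tree of the paths of length at most $k$ ending at $A$. Thus $U_0(A)$ is a single leaf, and the root of $U_{k+1}(A)$ is attacked by the root of one copy of $U_k(B)$ for each attacker $B$ of $A$.

**Definition 7 (Limit valuation)** *Let $\varphi$ be a real function on finite rooted trees which is invariant under isomorphism. If $v(A)=\lim_k\varphi(U_k(A))$ exists for every argument of every system, then $v$ is a limit valuation.*

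No locality or monotonicity is required. The definition covers each real-valued scheme for which the iteration of (1), started from the constant 1, always converges. The categoriser is an example (Pu, Luo, Zhang, & Luo, 2014).

**Theorem 6** *Let $v$ be a limit valuation such that $\mathrm{SWD}(v)\subseteq G\subseteq\mathrm{WD}(v)$ in every finite tree with attacks directed towards the root. Then, in every system, $\mathrm{SWD}(v)\subseteq G$ and $\mathcal A\setminus G^+\subseteq\mathrm{WD}(v)$. In particular, each undecided argument has exactly the value of its best attacker.*

Consider an argument with $n\ge1$ attackers, each of which is attacked only by itself. Under the hypothesis of Theorem 6, its value does not depend on $n$. So a limit valuation cannot both be compatible on trees and strictly penalise every additional attacker in every system. Example 2 is consistent with this, since its iteration oscillates on a self-attacking argument.

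### 5.2 The valuation with tuples

A *branch* of $A$ is a path from a leaf to $A$. In an acyclic system, the *tupled value* of Cayrol and Lagasquie-Schiex (2005) records the lengths of all branches of $A$. Their partial ordering of these values puts an argument with only even branches strictly above an argument with only odd branches. Here, well-defended means that no attacker is strictly better.

Call an argument *pure* if all its branches have the same parity.

**Property 3** *Consider the valuation with tuples in an acyclic system.*

*(i) An accepted argument whose attackers are all pure is well-defended.*

*(ii) A pure argument is accepted if and only if it is well-defended.*

*(iii) No way of comparing tupled values makes accepted and well-defended arguments coincide in all finite trees.*

Items (i) and (ii) contain Theorem 1 of Cayrol and Lagasquie-Schiex (2005), in which every argument but one has a single branch.

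## 6. Conclusion

For local valuations of finite systems, compatibility with Dung's semantics involves two conditions, which Examples 1 and 2 show to be independent.

- Condition (S) limits the joint effect of attackers which are not high. It characterises the inclusions $\mathrm{SWD}(v)\subseteq\mathrm{Exi}$ and $\mathrm{Cle}\subseteq\mathrm{WD}(v)$ on all systems.
- The conditions $(\mathrm O_n)$ keep the grounded arguments high and their targets low. They characterise exact agreement on acyclic systems.

With cycles, exact agreement takes two forms. On a complete scale, each valuation can identify the exi-accepted arguments throughout $\mathcal K$, and on no larger class closed under subsystems. For continuous schemes, the set of all valuations can identify them in every system. We have characterised the schemes of both kinds. Arguments with intrinsic weights and infinite systems have not been treated.

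## Appendix A. The proofs

**Proof (of Property 1)**

(i) If $x>y$, then $x\le g(x)\le g(y)\le y$, which is absurd. The other assertions follow.

(ii) If $x\le g(x)$, then $g(x)\ge g(g(x))$, so $g(x)$ is not low. The second assertion is symmetric.

(iii) Let $B$ attack $A$, and use (2). If $v(B)\ge v(A)$, then $v(A)\le g(v(B))\le g(v(A))$, so $A$ is not high. If $v(B)<v(A)$, then $v(B)<g(v(B))$, so $B$ is low. If $B$ is high, then $v(A)\le g(v(B))<v(B)$. □

**Proof (of Property 2)** Assume $(*)$. Let $x$ be a value which is not high, and let $u=h(x,\dots,x)$. Then $g(u)\ge u$, so $g(g(u))\le g(u)$. Thus $s_n(x)=g(u)$ is not low.

Now let $e$ be a fixpoint of $g$. It is attained on a self-attacking argument, and $s_n(e)\le g(e)=e$. So (S) forces $s_n(e)=e$. Conversely, if $s_n(e)=e$ and $x\le e$, then $s_n(x)\ge e$. □

**Lemma 1** *Assume* (S). *An argument with no high attacker is not low, and is well-defended.*

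**Proof** This is clear for a leaf. Otherwise, let $A$ have $n$ attackers, with greatest value $m$. This value is attained and is not high. By (3) and (S), $v(A)$ is not low. Property 1(i) then gives $v(A)\ge m$. □

**A construction.** Suppose that we add to a valued system a new argument which is attacked only by existing arguments and attacks nothing. This creates no cycle, and the valuation extends uniquely.

Given an argument $X$, add in this way $n-1$ *twins* of $X$, each with the same attackers as $X$. Then add an argument $N_n(X)$, attacked exactly by $X$ and these twins. We have

$$v(N_n(X))=s_n(v(X)).$$

An argument belongs to a stable extension if and only if none of its attackers does. Hence a stable extension contains $N_n(X)$ if and only if it does not contain $X$. Further additions of this kind preserve these facts.

**Proof (of Theorem 1)**

*$1\Rightarrow2$.* Let $E=\mathrm{SWD}(v)$. By Property 1(iii), $E$ contains all high arguments, and all attackers of members of $E$ are low. By Lemma 1, each low argument has a high attacker. So $E\subseteq F(E)$.

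If a member $B$ of $E$ attacked a member of $E$, then $B$ would be low, and would have a high attacker. This is impossible since $B\in E$. So $E$ is admissible. Finally, by Lemma 1, an argument outside $\mathrm{WD}(v)$ has a high attacker, which belongs to $E$.

*$2\Rightarrow3$.* The set $\mathrm{SWD}(v)$ is contained in a preferred extension. So its members are exi-accepted, and the arguments which it attacks are not cleanly-accepted.

*$3\Rightarrow4$ and $3\Rightarrow5$.* These are immediate, as $\mathrm{Uni}\subseteq\mathrm{Cle}$.

*$4\Rightarrow1$ and $5\Rightarrow1$.* Suppose that (S) fails. We build one valued system without odd cycles which violates both inclusions.

There are an attained value $x$ which is not high and an integer $n$ such that $y=s_n(x)$ is low. By Property 1(ii), $n\ge2$. Write $s=s_n$, and put

$$t=\max(x,y),\qquad w=s(t).$$

The value $t$ is not high, and $w\le s(x)=y\le t$. Therefore

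$$w\text{ is low},\qquad s(w)\ge s(t)=w.\tag{5}$$

Take a valued system in which $x$ occurs. Replace it by its double cover, whose arguments are the pairs $(A,i)$ with $i\in\{0,1\}$, and in which $(B,i)$ attacks $(A,1-i)$ whenever $B$ attacks $A$. Giving $(A,i)$ the value of $A$ defines a valuation. The cover is bipartite and contains an argument $X$ of value $x$.

Add successively:

- $Y=N_n(X)$, whose value is $y$;
- $P=N_n(N_1(X))$ and $Q=N_n(N_1(Y))$;
- an argument $C$, attacked exactly by $P$ and $Q$;
- $D=N_n(C)$, then $C'=N_1(D)$, then $D'=N_n(C')$.

The resulting system has no odd cycle, so its preferred extensions are stable. Each of them contains exactly one of $X$ and $Y$, and hence exactly one of $P$ and $Q$. It follows that

$$C,C'\notin\mathrm{Exi},\qquad D,D'\in\mathrm{Uni}.$$

Both $g(x)$ and $g(y)$ are at least $g(t)$, and $g(t)\ge t$. Thus $v(P)=s(g(x))\le w$ and $v(Q)=s(g(y))\le w$. Put $z=v(C)$. Since $n\ge2$, (3) and (5) give

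$$z\ge s(w)\ge w.\tag{6}$$

Suppose that $\mathrm{SWD}(v)\subseteq\mathrm{Exi}$. Then $C$ is not strictly well-defended, so $z\le w$. By (6), $z=s(w)=w$. Hence $v(D)=w$, and $v(C')=g(w)>w$ by (5). So $C'$ is strictly well-defended, a contradiction.

Suppose instead that $\mathrm{Uni}\subseteq\mathrm{WD}(v)$. Since $D$ is well-defended, (6) gives

$$z\le s(z)\le s(w)\le z.$$

So $v(D)=s(z)=z$, and $v(C')=g(z)\ge s(z)=z$. Since $D'$ is well-defended,

$$g(z)\le s(g(z))\le s(z)=z.$$

Thus $z$ is neutral. As $x$ is not high, $x\le z$, and so $y=s(x)\ge s(z)=z$. This contradicts the fact that $y$ is low. □

**Proof (of Consequence 1)** Assume that (S) holds and that no value is neutral. High arguments are strictly well-defended. Low arguments have a high attacker by Lemma 1, so they are not well-defended. Thus $\mathrm{WD}(v)=\mathrm{SWD}(v)$, and this set is stable by statement 2 of Theorem 1.

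Conversely, if $\mathrm{WD}(v)$ is always stable, then statement 4 of Theorem 1 holds, and so does (S). A fixpoint of $g$ would make a self-attacking argument well-defended, so there is none. □

**Proof (of Theorem 2)** Put $p_0=1$ and $p_{k+1}=s_n(q_k)$, so that $q_k=g(p_k)$.

*$1\Rightarrow2$.* Let $G_k=F^{k+1}(\varnothing)$. We claim that $v\ge p_k$ on $G_k$ and $v\le q_k$ on $G_k^+$. For each $k$, the second inequality follows from the first by (2). The first holds for $k=0$, since $G_0$ is the set of leaves. All attackers of a member of $G_{k+1}$ lie in $G_k^+$, so (3) gives the induction step.

Each $q_k$ is low, so each $p_k$ is high by Property 1(ii). Since $G=G_k$ for large $k$, statement 2 follows.

*$2\Rightarrow3$.* In an acyclic system, $\mathcal A=G\cup G^+$. Apply Property 1(iii).

*$3\Rightarrow4$.* This is immediate.

*$4\Rightarrow1$.* Fix $k$. Starting from a leaf $A_0$, put $B_j=N_1(A_j)$ for $j\le k$ and $A_{j+1}=N_n(B_j)$ for $j<k$. Then add $A'=N_1(B_k)$ and $B'=N_1(A')$. This system is acyclic, bipartite and $n$-bounded, and $v(B_j)=q_j$.

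The argument $B'$ is not accepted, so it is not well-defended. Thus $g(g(q_k))<g(q_k)$. By Property 1(ii), $q_k$ is low. □

The next lemma adapts the parity arguments known for uncontroversial systems (Dung, 1995) and bipartite systems (Dunne, 2007).

**Lemma 2** *In a system of $\mathcal K$, $\mathrm{Exi}=\mathcal A\setminus G^+$ and $\mathrm{Uni}=\mathrm{Cle}=G$.*

**Proof** Let $U$ be the set of undecided arguments. There is no attack between $G$ and $U$ in either direction. Since $F(G)=G$, each member of $U$ has an attacker in $U$. By finiteness, each member of $U$ is therefore reachable from an argument lying on a cycle. As the system belongs to $\mathcal K$, no member of $U$ has paths of both parities to the same argument.

Fix $A\in U$. Let $E$ be the set of arguments which have a path of even length to $A$ inside $U$. Then $A\in E$. There is no attack within $E$, since its source would also have an odd path to $A$.

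An attacker of a member of $E$ lies in $G^+$ or in $U$. In the second case it has an attacker in $U$, which belongs to $E$. So $E\cup G$ is admissible, and $A\in\mathrm{Exi}$. This proves the first equality.

It follows that all attackers of a cleanly-accepted argument lie in $G^+$. Thus $\mathrm{Cle}\subseteq F(G)=G$. □

**Proof (of Theorem 3)**

*$1\Rightarrow2$.* Choose $n\ge1$ so that the system is $n$-bounded. By Theorem 2, $v$ is high on $G$ and low on $G^+$. By Property 2, (S) holds.

Suppose that some low argument lies outside $G^+$. Choose such an argument $B$ with the least value, say $x<e$. Let $A$ be an attacker of $B$ with the greatest value. By Lemma 1, $A$ exists and is high.

As $B\notin G^+$, we have $A\notin G$. So $A$ has an attacker $B'\notin G^+$. By Property 1(iii), $B'$ is low, and hence $v(B')\ge x$. Now (2) gives $v(A)\le g(x)$, and (3) gives

$$x=v(B)\ge s_n(g(x))>x,$$

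a contradiction. So every low argument lies in $G^+$. A high argument has only low attackers, and therefore lies in $F(G)=G$.

*$2\Rightarrow3$, and the last assertion.* We use Property 1. The members of $G$ are high, hence strictly well-defended. An argument outside $G$ has an attacker outside $G^+$, which is not low. So $\mathrm{SWD}(v)=G$.

The members of $G^+$ have a high attacker. An argument outside $G^+$ is not low and has no high attacker. So $\mathrm{WD}(v)=\mathcal A\setminus G^+$. Lemma 2 now gives statement 3.

*$3\Rightarrow4$.* Bipartite systems belong to $\mathcal K$.

*$4\Rightarrow1$.* We use Tarski's (1955) theorem in the following form: a non-decreasing map $\Psi$ from a complete chain to itself has a least fixpoint, which is at most any $x$ with $\Psi(x)\le x$.

Let $u$ be a fixpoint of $g\circ g$ in $V$. The values $u$ and $g(u)$ form a valuation of the cycle of length 2. Both arguments are exi-accepted, hence well-defended. So $u=g(u)$, and $e$ exists.

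Take $n$ disjoint cycles of length 2, with all values equal to $e$. Add an argument attacked by one member of each cycle. The system is bipartite and the new argument is exi-accepted. So $s_n(e)\ge e$, and therefore $s_n(e)=e$.

The systems used for $4\Rightarrow1$ in the proof of Theorem 2 are bipartite. So $(\mathrm O_n)$ holds.

Finally, suppose that $s_n(g(x))\le x$ for some $x<e$. Then $s_n\circ g$ has a fixpoint $x'\le x$, which is low. Consider the *star* in which a centre attacks, and is attacked by, each of $n$ other arguments. Give the centre the value $x'$ and the other arguments the value $g(x')>x'$. This is a valuation of a bipartite system. The centre is exi-accepted but not well-defended, a contradiction. □

**Proof (of Theorem 4)** By Theorem 3, $e$ exists and $s_n(e)=e$ for all $n$. In a system without leaves, the constant $e$ is therefore a valuation, for which every argument is well-defended. So it suffices to show that each system outside $\mathcal K$ has a subsystem without leaves in which some argument is not exi-accepted.

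If the system has an odd cycle, that cycle alone is such a subsystem. Assume that it has none. Let $C$ lie on a cycle $Z$ and have paths of both parities to some argument. Let $R$ be the set of arguments reachable from $C$.

Choose for each $X\in R$ a *parent* $\pi(X)\in R$ which attacks it. For $X\in Z$, take its predecessor on $Z$. For $X\notin Z$, take its predecessor on a shortest path from $Z$ to $X$. Since $Z$ has even length, $R$ can be given two colours so that each argument differs in colour from its parent.

Some attack $(P,Q)$ within $R$ joins two arguments of the same colour. Otherwise the parity of a path from $C$ would be determined by its last argument.

No path from $Q$ to $P$ uses only attacks of the form $(\pi(X),X)$. Indeed, such a path would have even length. Together with $(P,Q)$, it would give a closed path of odd length, and hence an odd cycle. In particular, $Q\ne P$ and $Q\notin Z$.

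Keep $P$, $Q$ and all their iterated parents, which include $Z$. Keep only the attacks $(\pi(X),X)$ between these arguments, and the attack $(P,Q)$. This subsystem has no leaf. In it, $Q$ attacks nothing, and every other argument has its parent as its only attacker.

Consequently, on the arguments other than $Q$, a stable extension coincides with one of the two colour classes. The attackers $P$ and $\pi(Q)$ of $Q$ have different colours, so $Q$ belongs to no stable extension. As there is no odd cycle, $Q\notin\mathrm{Exi}$. □

**Proof (of Theorem 5)**

*$1\Rightarrow2$.* By Property 2 and Theorem 1, each set $\mathrm{SWD}(v)$ is admissible. So it suffices to show that each preferred extension $E$ has this form.

Choose $n\ge1$ so that the system is $n$-bounded. Take $x$ as in statement 1, and put $p=s_n(x)$. Then $g(p)\le x$, so $g(p)$ is low and $p$ is high. Consider the functions $u:\mathcal A\to[0,1]$ such that

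$$u\ge p\ \text{ on }E,\qquad u\le x\ \text{ on }E^+.$$

They form a non-empty compact convex set. The right-hand side of (1) defines a continuous map, which sends this set into itself:

- a member of $E$ has all its attackers in $E^+$, so its new value is at least $s_n(x)=p$;
- a member of $E^+$ has an attacker in $E$, so its new value is at most $g(p)\le x$.

Brouwer's theorem gives a valuation $v$ which is high on $E$. So $E\subseteq\mathrm{SWD}(v)$, and equality follows from the maximality of $E$.

*$2\Rightarrow3$.* Each set $\mathrm{SWD}(v)$ is contained in a maximal one, since $\mathcal A$ is finite.

*$3\Rightarrow1$.* Theorem 1 and Property 2 give $s_n(e)=e$. In the star with $n$ outer arguments, the centre $A$ is exi-accepted. So it is strictly well-defended for some valuation $v$. The outer arguments all have the value $x=g(v(A))$, which is low by Property 1(iii). Since $v(A)=s_n(x)$, we obtain $g(s_n(x))=x$.

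*The last assertion.* A cleanly-accepted argument is strictly well-defended for some valuation by statement 3, and is well-defended for all valuations by Theorem 1. Conversely, let $A$ have these two properties. Then $A\in\mathrm{Exi}$. If an attacker of $A$ belonged to a preferred extension, the valuation built above would make that attacker high, and $A$ would not be well-defended. □

The next proof uses the alternating computation of the grounded extension (Van Gelder, 1993; Dung, 1995). Alfano, Greco, La Cava, Parisi and Trubitsyna (2026) use a related alternation to study the convergence of gradual semantics.

**Proof (of Theorem 6)** Let $S_k$ be the set of arguments $A$ such that the root of $U_k(A)$ is accepted in that tree. Then $S_0=\mathcal A$ and $S_{k+1}=\mathcal A\setminus S_k^+$. By induction,

$$S_{2j}=\mathcal A\setminus\big(F^j(\varnothing)\big)^+,\qquad S_{2j+1}=F^{j+1}(\varnothing).$$

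For large $k$, the set $S_k$ is therefore $\mathcal A\setminus G^+$ if $k$ is even, and $G$ if $k$ is odd. Note also that, in a finite tree, the value of a node is $\varphi$ of the subtree rooted at that node.

Let $A\notin G^+$. For large even $k$, the root of $U_k(A)$ is accepted, hence well-defended. So $\varphi(U_k(A))\ge\varphi(U_{k-1}(B))$ for each attacker $B$ of $A$. In the limit, $v(A)\ge v(B)$.

Let $A\notin G$. For large odd $k$, the root of $U_k(A)$ is not accepted, hence not strictly well-defended. So $\varphi(U_k(A))\le\max_{B\mathcal RA}\varphi(U_{k-1}(B))$. This maximum is over a finite non-empty set. In the limit, $v(A)\le\max_{B\mathcal RA}v(B)$. □

**Proof (of Property 3)** In an acyclic system, every argument has a branch. The attackers of a pure argument are pure, with the opposite parity. By induction along the attacks, a pure argument is accepted if and only if its branches are even.

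(i) The attackers are pure and not accepted, so they have only odd branches. The argument then has only even branches, and is strictly better than each attacker.

(ii) One direction follows from (i). A pure argument which is not accepted has only odd branches. It has an attacker, which has only even branches and is thus strictly better.

(iii) Consider the tree with attacks

$$L_1\to C_1\to B,\qquad L_2\to D\to C_2\to B,\qquad B\to A,$$

and the tree obtained from it by merging $C_1$ and $C_2$. In both trees, $B$ is the only attacker of $A$, the branches of $B$ have lengths 2 and 3, and those of $A$ have lengths 3 and 4. So $A$ is well-defended in both trees or in neither. But $A$ is accepted only in the first. □

## References

Alfano, G., Greco, S., La Cava, L., Parisi, F., & Trubitsyna, I. (2026). Ratio-sensitive gradual semantics for quantitative bipolar argumentation frameworks. arXiv:2605.02551.

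Amgoud, L., Ben-Naim, J., Doder, D., & Vesic, S. (2017). Acceptability semantics for weighted argumentation frameworks. In *Proc. of IJCAI*.

Amgoud, L., & Beuselinck, V. (2021). Equivalence of semantics in argumentation. In *Proc. of KR*.

Amgoud, L., & Cayrol, C. (1998). On the acceptability of arguments in preference-based argumentation. In *Proc. of UAI*.

Bauer, C. K. (n.d.). *Creating New Extension-Based Semantics Based on Gradual Semantics in Abstract Argumentation*. Master's thesis, FernUniversität in Hagen.

Besnard, P., & Hunter, A. (2001). A logic-based theory of deductive arguments. *Artificial Intelligence, 128*.

Blümel, L., & Thimm, M. (2022). A ranking semantics for abstract argumentation based on serialisability. In *Proc. of COMMA*.

Bonzon, E., Delobelle, J., Konieczny, S., & Maudet, N. (2018). Combining extension-based semantics and ranking-based semantics for abstract argumentation. In *Proc. of KR*.

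Caminada, M. (2006). On the issue of reinstatement in argumentation. In *Proc. of JELIA*.

Cayrol, C., & Lagasquie-Schiex, M.-C. (2005). Graduality in argumentation. *Journal of Artificial Intelligence Research, 23*. arXiv:1107.0045.

Dung, P. M. (1995). On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence, 77*.

Dunne, P. E. (2007). Computational properties of argument systems satisfying graph-theoretic constraints. *Artificial Intelligence, 171*.

Dunne, P. E., & Bench-Capon, T. J. M. (2002). Coherence in finite argument systems. *Artificial Intelligence, 141*.

Gabbay, D. M. (2012). Equational approach to argumentation networks. *Argument & Computation, 3*.

Gabbay, D. M., & Rodrigues, O. (2015). Equilibrium states in numerical argumentation networks. *Logica Universalis, 9*. arXiv:1408.6706.

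Jakobovits, H., & Vermeir, D. (1999). Robust semantics for argumentation frameworks. *Journal of Logic and Computation, 9*.

Pu, F., Luo, J., Zhang, Y., & Luo, G. (2014). Argument ranking with categoriser function. In *Proc. of KSEM*.

Tarski, A. (1955). A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics, 5*.

Van Gelder, A. (1993). The alternating fixpoint of logic programs with negation. *Journal of Computer and System Sciences, 47*.

Yager, R. R. (1988). On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics, 18*.
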